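\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\epsF}{\mathcal{F}_{d,n}^\varepsilon}
\newcommand{\F}{\mathcal{F}_{d,n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\title{Concentration of Random Parseval Frames\\ by Volume Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ballas, Karabatman, and Needham proved that a Haar-random Parseval frame is nearly equal-norm with high probability, using the Ricci curvature of the Stiefel manifold. We give a short proof of their theorem which uses only the volume of an ellipsoid, the arithmetic--geometric mean inequality, and a union bound. It shows that, for a Haar-random Parseval frame of $n>d$ vectors in $\R^d$ and any $\varepsilon>0$, the probability that some norm differs from $\sqrt{d/n}$ by $\varepsilon$ or more is at most $2ne^{-n\varepsilon^2/2}$. By a separate argument, we also recover their probabilistic bound for the Paulsen problem, with an elementary minimization in place of the Hamilton--Moitra theorem.
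\end{abstract}

\section{Introduction}\label{sec:intro}

A frame encodes a signal $v\in\R^d$ by its inner products with a spanning sequence $(x_i)_{i=1}^n$. Two properties make such an encoding especially useful. The frame is \emph{Parseval} if decoding takes the form
\[
v=\sum_{i=1}^n\langle v,x_i\rangle x_i ,
\]
and it is \emph{equal-norm} if its vectors all have the same length, so that no measurement carries more weight than another. When both properties hold, taking traces shows that the common length is $\sqrt{d/n}$.

It is much easier to generate a random frame with one of these properties than with both. This led Ballas, Karabatman, and Needham~\cite{BKN} to ask whether the second property comes approximately for free. Their main theorem says that it does when one starts with a Haar-random Parseval frame. The purpose of this paper is to prove that theorem from first principles.

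\subsection{Contributions and Outline}

The two sections that follow are logically independent.

\smallskip

\noindent\textbf{Concentration on Equal-Norm Frames.}
In Section~\ref{sec:stiefel}, we prove the main theorem of~\cite{BKN}, which is Theorem~3.1 there and Corollary~\ref{cor:BKN} here. The norm of a frame vector is distributed as the length of the projection of a random unit vector of $\R^n$ onto $\R^d$. The unit vectors whose projections are too long by $\varepsilon$ lie in an ellipsoid whose semiaxes have average at most $1-\varepsilon^2/2$, and the same is true of those whose projections are too short. Such an ellipsoid has exponentially small volume relative to the unit ball, and this proves the theorem. The resulting estimate (Theorem~\ref{thm:main}) is stronger than the original, and holds for all $n>d\ge1$ and $\varepsilon>0$.

\smallskip

\noindent\textbf{The Paulsen Problem for Random Frames.}
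In Section~\ref{sec:paulsen}, we turn to the other principal result of that paper~\cite[Theorem~4.3]{BKN}. It says that, for $n$ large in terms of $d$ and $\varepsilon$, a uniformly random $\varepsilon$-nearly equal-norm Parseval frame is likely to be within squared distance $O(\varepsilon^2d)$ of an exact one. Theorem~\ref{thm:paulsen} recovers this with slightly better constants. The only external inputs are the matrix Bernstein inequality and the existence of equal-norm Parseval frames.

\subsection{Related Work}\label{sec:related}

The proof of~\cite[Theorem~3.1]{BKN} applies concentration on positively curved manifolds to the largest norm in the frame. It requires a Ricci curvature formula and a geodesic distance estimate for the Stiefel manifold, a comparison theorem between Haar and Gaussian matrices, and an integration of chi-squared tail bounds. None of these is used below.

The length of a single random projection is a classical subject, owing to its role in the Johnson--Lindenstrauss lemma. Frankl and Maehara~\cite{FM} estimate it by integrating its density. Combining such an estimate with a union bound is also standard. For instance, Cand\`es and Recht~\cite[Section~2]{CR} show in this way that the squared row norms of a Haar-random $n\times d$ matrix with orthonormal columns are $O(\max\{d,\ln n\}/n)$ with high probability.

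The closest earlier argument that we know is that of Dasgupta and Gupta~\cite[Lemma~2.2]{DG}. They represent the random direction by Gaussians and, for each tail, compute a moment generating function and optimize a Chernoff bound. The intermediate bound $a^db^{n-d}$ in~\eqref{eqn:volume} below is exactly theirs, so Theorem~\ref{thm:main} can also be deduced from their lemma, and we do not claim the one-vector estimate as new. The simplification is that a single inclusion of sets gives this bound for both tails, with no Gaussians and no integrals, after which the arithmetic--geometric mean inequality puts it in the required form. The idea of bounding spherical measure by enclosing a cone in a body of known volume is borrowed from the treatment of spherical caps by Ball~\cite[Lemma~2.2]{Ball} and Tkocz~\cite{Tkocz}, where the body is a translated ball.

For the Paulsen problem, bounds of order $\varepsilon^2d$ for random equal-norm frames are due to Kwok, Lau, and Ramachandran~\cite{KLR}, who analyze operator scaling under a spectral gap condition. The proof in~\cite{BKN} relies instead on the worst-case bound $20\varepsilon d^2$ of Hamilton and Moitra~\cite{HM}. Mixon, Needham, and Shonkwiler~\cite{MNS} have since obtained the worst-case bound $3\varepsilon d$ for complex frames, by a method which does not apply over $\R$. We keep the radial projection and conditioning steps of~\cite{BKN}, and replace the worst-case theorem by Lemma~\ref{lem:correction}. That lemma is close in spirit to~\cite{KLR} and to the gradient descent of Casazza, Fickus, and Mixon~\cite{CFM}. Its proof uses the penalization behind Ekeland's variational principle~\cite{Ekeland}, a standard way to obtain error bounds~\cite{Ioffe}.

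\section{Concentration of Equal-Norm Frames}\label{sec:stiefel}

We first describe the random model and state the result. We then prove one geometric lemma and deduce the result from it.

\subsection{Notation and Main Result}

We write $\|\cdot\|$ for the Euclidean norm and $U^*$ for the transpose of a matrix $U$. A sequence $(x_i)_{i=1}^n$ in $\R^d$ is a Parseval frame exactly when the matrix with rows $x_i$ lies in the Stiefel manifold
\[
\St(n,d)\coloneqq\{U\in\R^{n\times d}\mid U^*U=I_d\}.
\]
The \emph{symmetric measure} of~\cite{BKN} is the normalized volume of the canonical metric $\mathrm{Tr}\big(\Delta_1^*(I_n-\frac12UU^*)\Delta_2\big)$. This expression is unchanged when $U,\Delta_1,\Delta_2$ are multiplied on the left by an orthogonal matrix. The symmetric measure is therefore the Haar measure: it is invariant under $U\mapsto QU$ for every $Q\in O(n)$. We use no other property of it.

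\begin{theorem}[Concentration over the Stiefel Manifold]\label{thm:main}
Let $n>d\ge1$, and let $(x_i)_{i=1}^n$ be a Parseval frame in $\R^d$ distributed according to the symmetric measure. For every $\varepsilon>0$,
\[
\Prob\Big(\max_{1\le i\le n}\big|\,\|x_i\|-\sqrt{d/n}\,\big|\ge\varepsilon\Big)\le 2n\,e^{-n\varepsilon^2/2}.
\]
\end{theorem}

This contains the theorem of Ballas, Karabatman, and Needham.

\begin{corollary}[{\cite[Theorem~3.1]{BKN}}]\label{cor:BKN}
In the setting of Theorem~\ref{thm:main}, suppose that $\varepsilon>\tau\coloneqq\frac{3\sqrt{17}}{4}\sqrt{\frac{d+\ln n}{n}}$. Then
\[
\Prob\Big(\max_{1\le i\le n}\big|\,\|x_i\|-\sqrt{d/n}\,\big|\ge\varepsilon\Big)
\le e^{-n(\varepsilon-\tau)^2/2}\le e^{-(n-2)(\varepsilon-\tau)^2/8}.
\]
\end{corollary}

\begin{proof}
We have $\varepsilon^2\ge\tau^2+(\varepsilon-\tau)^2$ and $n\tau^2/2\ge d+\ln n\ge\ln(2n)$.
\end{proof}

\subsection{The Geometric Ingredient}

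Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^{n-1}$. It assigns to a set $A$ the fraction of the unit ball $\mathbb B^n$ occupied by the cone $\{sv\mid 0\le s\le1,\ v\in A\}$. We write points of $\R^n$ as $(y,z)\in\R^d\times\R^{n-d}$.

\begin{lemma}\label{lem:ellipsoid}
Let $n>d\ge1$, $r=\sqrt{d/n}$, and $\varepsilon>0$. If $A$ is either of the sets
\[
\{(y,z)\in\mathbb S^{n-1}\mid\|y\|\ge r+\varepsilon\},\qquad
\{(y,z)\in\mathbb S^{n-1}\mid\|y\|\le r-\varepsilon\},
\]
then $\sigma(A)\le e^{-n\varepsilon^2/2}$.
\end{lemma}

\begin{proof}
Let $t=r\pm\varepsilon$ be the threshold defining $A$. We may assume $0<t<1$, since otherwise $A$ lies in a proper subspace and $\sigma(A)=0$. Consider the ellipsoid
\[
E=\Big\{(y,z)\;\Big|\;\frac{\|y\|^2}{a^2}+\frac{\|z\|^2}{b^2}\le1\Big\},
\qquad a=\frac tr,\qquad b=\sqrt{\frac{1-t^2}{1-r^2}}.
\]
On the sphere, substituting $\|z\|^2=1-\|y\|^2$ gives
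\[
\frac{\|y\|^2}{a^2}+\frac{\|z\|^2}{b^2}=1-\frac{(t^2-r^2)(\|y\|^2-t^2)}{t^2(1-t^2)}.
\]
For either choice of $A$, the numerator on the right is nonnegative on $A$. Thus $E$ contains $A$, and hence the cone over $A$. It follows that
\begin{equation}\label{eqn:volume}
\sigma(A)\le\frac{\Vol(E)}{\Vol(\mathbb B^n)}=a^db^{n-d}.
\end{equation}
Since $d/n=r^2$, two applications of the arithmetic--geometric mean inequality give
\begin{align*}
(a^db^{n-d})^{1/n}\le r^2a+(1-r^2)b
&=rt+\sqrt{(1-r^2)(1-t^2)}\\
&\le rt+1-\frac{r^2+t^2}{2}
=1-\frac{\varepsilon^2}{2}\le e^{-\varepsilon^2/2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U\in\St(n,d)$ have rows $x_i=U^*e_i$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$. By invariance, the law of $\|U^*v\|$ is the same for every unit vector $v$. Hence $\|x_i\|$ has the law of $\|U^*v\|$ with $v$ uniform on $\mathbb S^{n-1}$ and independent of $U$. For each fixed $U$, this is the length of the projection of $v$ onto a $d$-dimensional subspace, so it has the law of $\|y\|$ under $\sigma$. Summing the bound of Lemma~\ref{lem:ellipsoid} over the two tails and the $n$ indices proves the theorem.
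\end{proof}

\begin{remark}
A union bound is considered in~\cite[Remark~3.11]{BKN}, and set aside because it produces a factor of $n$. The proof of Corollary~\ref{cor:BKN} shows that this factor is already paid for by the term $\ln n$ in $\tau$.
\end{remark}

\begin{remark}
The constant $1/2$ in the exponent of Theorem~\ref{thm:main} cannot be increased. For $d=2$, the variable $\|x_1\|^2$ has the $\mathrm{Beta}(1,\frac{n-2}{2})$ distribution, so $\Prob(\|x_1\|\ge t)=(1-t^2)^{(n-2)/2}$ for $0<t<1$. Letting $n\to\infty$, a bound $2ne^{-cn\varepsilon^2}$ forces $c\varepsilon^2\le-\frac12\ln(1-\varepsilon^2)$ for all $\varepsilon\in(0,1)$, and hence $c\le1/2$.
\end{remark}

\section{The Paulsen Problem for Random Frames}\label{sec:paulsen}

In this section, a sequence $X=(x_i)_{i=1}^n$ in $\R^d$ is regarded as a matrix, with frame operator $S_X=\sum_ix_ix_i^*$. We write $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ for the operator and Frobenius norms, and $\dist$ for Frobenius distance. Let $\F$ be the set of equal-norm Parseval frames, which is nonempty whenever $n\ge d$~\cite{BF}, and let
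\[
\epsF\coloneqq\Big\{X\;\Big|\;\|S_X-I_d\|_\op\le\varepsilon\ \text{ and }\ \big|\tfrac nd\|x_i\|^2-1\big|\le\varepsilon\text{ for all }i\Big\}.
\]
This is a bounded neighborhood of $\F$, so normalized Lebesgue measure defines a uniform distribution on it. The Paulsen problem asks how large $\dist(X,\F)^2$ can be for $X\in\epsF$. For a typical $X$, we have the following bound.

\begin{theorem}[Concentration for the Paulsen Problem]\label{thm:paulsen}
Let $n\ge d\ge1$ and $\varepsilon\in(0,1)$, and let $X$ be uniformly distributed on $\epsF$. Then $\dist(X,\F)^2\le34\,\varepsilon^2d$ with probability at least $1-p$, where
\[
p\coloneqq2d\exp\Big(-\frac{n\varepsilon^4}{2d^3}\Big).
\]
\end{theorem}

\begin{remark}
In~\cite[Theorem~4.3]{BKN}, the constant is $(\sqrt{20}+\sqrt2)^2>34$. The probability there is $1-p/(1-q)$, where $q=2d\exp\big(-\frac{6\varepsilon^2n}{5(d+2)^2}\big)$ is implicitly assumed to be less than $1$. Theorem~\ref{thm:paulsen} therefore implies that result.
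\end{remark}

\subsection{Geometric and Analytic Ingredients}

The first ingredient corrects a nondegenerate equal-norm frame at a cost proportional to its error. Let $\mathcal H$ be the space of traceless symmetric $d\times d$ matrices with the Frobenius inner product, and let $P_z$ be the orthogonal projection of $\R^d$ onto $z^\perp$.

\begin{lemma}\label{lem:correction}
Let $d\ge2$, and let $Z=(z_i)_{i=1}^n$ satisfy $\|z_i\|^2=d/n$ for all $i$. Suppose that $\eta\coloneqq\|S_Z-I_d\|_\Fr\le1/10$ and that
\begin{equation}\label{eqn:gap}
\sum_{i=1}^n\|P_{z_i}Hz_i\|^2\ge\frac13\|H\|_\Fr^2\qquad\text{for all }H\in\mathcal H.
\end{equation}
Then $\dist(Z,\F)\le2\eta$.
\end{lemma}

\begin{proof}
Let $M$ be the product of $n$ copies of the sphere of radius $\sqrt{d/n}$ in $\R^d$, and put $\phi(Y)=\|S_Y-I_d\|_\Fr$. By compactness, some $Y\in M$ minimizes $\phi(Y)+\frac12\|Y-Z\|_\Fr$. Comparison with $Z$ gives $\|Y-Z\|_\Fr\le2\eta$, so it suffices to show that $\phi(Y)=0$.

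Suppose not. Since $\mathrm{Tr}\,S_Y=d$, the matrix $H=(S_Y-I_d)/\phi(Y)$ is a unit vector in $\mathcal H$. The function $\phi$ is smooth near $Y$, and its gradient along $M$ at $Y$ is $(2P_{y_i}Hy_i)_{i=1}^n$. By minimality, $\phi(Y')\ge\phi(Y)-\frac12\|Y'-Y\|_\Fr$ for all $Y'\in M$, so this gradient has norm at most $1/2$.

Now $P_{y_i}Hy_i=(H-\lambda_iI_d)y_i$, where $\lambda_i=\langle Hy_i,y_i\rangle/\|y_i\|^2$ lies between the extreme eigenvalues of $H$. These differ by at most $\sqrt2$, because $\|H\|_\Fr=1$. Therefore
\[
\|P_{z_i}Hz_i\|\le\|(H-\lambda_iI_d)z_i\|\le\|P_{y_i}Hy_i\|+\sqrt2\,\|z_i-y_i\|.
\]
Taking $\ell^2$ norms over $i$ and using~\eqref{eqn:gap} gives $\frac1{\sqrt3}\le\frac14+\frac{\sqrt2}{5}$, which is false.
\end{proof}

The second ingredient is the usual two-sided form of a standard inequality.

\begin{theorem}[Matrix Bernstein Inequality {\cite[Theorem~1.4]{Tropp}}]\label{thm:bernstein}
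Let $V_1,\dots,V_n$ be independent random symmetric $k\times k$ matrices with $\E V_i=0$, $\|V_i\|_\op\le R$ almost surely, and $\|\sum_i\E V_i^2\|_\op\le v$. For all $t>0$,
\[
\Prob\Big(\Big\|\sum_{i=1}^nV_i\Big\|_\op\ge t\Big)\le2k\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).
\]
\end{theorem}

We need only one special case. Let $W_1,\dots,W_n$ be i.i.d.\ positive semidefinite $k\times k$ matrices with $\|W_i\|_\op\le4d/3$ and $\|\E W_i\|_\op\le4/3$. Since $W_i^2\preceq\frac{4d}3W_i$, the theorem applies to $V_i=(W_i-\E W_i)/n$ with $R=\frac{4d}{3n}$ and $v=\frac{16d}{9n}$. This gives
\begin{equation}\label{eqn:bernstein}
\Prob\Big(\Big\|\frac1n\sum_{i=1}^nW_i-\E W_1\Big\|_\op\ge t\Big)\le2k\,e^{-nt^2/(4d)}\qquad\text{for }0<t\le\tfrac12.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:paulsen}}

\begin{proof}[Proof of Theorem~\ref{thm:paulsen}]
For any $Y\in\F$, one of $\pm Y$ is within squared distance $\|X\|_\Fr^2+\|Y\|_\Fr^2\le(2+\varepsilon)d$ of $X$. If $\varepsilon^2\ge1/15$, this is at most $(30+\sqrt{15})\varepsilon^2d<34\varepsilon^2d$. We may thus assume $\varepsilon^2<1/15$.

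Write $x_i=\sqrt{s_id/n}\,u_i$, where $\|u_i\|=1$ and $|s_i-1|\le\varepsilon$, and set $z_i=\sqrt{d/n}\,u_i$. Then
\begin{equation}\label{eqn:radial}
\|X-Z\|_\Fr^2=\frac dn\sum_{i=1}^n(\sqrt{s_i}-1)^2\le\varepsilon^2d.
\end{equation}
If $d=1$, then $Z\in\F$ and we are done. So assume that $d\ge2$, and also that $p<1$. With $N=n\varepsilon^4/(2d^3)$, this means that $e^{-N}<1/(2d)$, and so
\[
2de^{-2N}\le p/4\qquad\text{and}\qquad2d^2e^{-3N}\le p/4.
\]

For now, draw the $x_i$ independently and uniformly from the shell $|\frac nd\|x\|^2-1|\le\varepsilon$. The uniform distribution on $\epsF$ is this law conditioned on $\|S_X-I_d\|_\op\le\varepsilon$. Before conditioning, the $u_i$ and $s_i$ are all independent, $u_i$ is uniform on $\mathbb S^{d-1}$, and $s_i$ has density proportional to $s^{d/2-1}$ on $[1-\varepsilon,1+\varepsilon]$. We show that each of the following three statements fails with probability at most $p/4$.

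\smallskip

\noindent\emph{(i) $\|S_Z-I_d\|_\Fr\le\frac32\varepsilon^2$.}
Apply~\eqref{eqn:bernstein} to $W_i=d\,u_iu_i^*$, which has mean $I_d$, with $t=3\varepsilon^2/(2\sqrt d)$. Here $k=d$ and $nt^2/(4d)=9dN/8\ge2N$. The claim follows from $\|\cdot\|_\Fr\le\sqrt d\,\|\cdot\|_\op$.

\smallskip

\noindent\emph{(ii) $Z$ satisfies~\eqref{eqn:gap}.}
Let $W_i$ be the self-adjoint operator on $\mathcal H$ with quadratic form
\[
H\mapsto d\,\|P_{u_i}Hu_i\|^2=d\big(\|Hu_i\|^2-\langle Hu_i,u_i\rangle^2\big).
\]
Then $0\preceq W_i\preceq dI$, and the left side of~\eqref{eqn:gap} is the quadratic form of $\frac1n\sum_iW_i$. The coordinates of a uniform unit vector $u$ satisfy $\E(u^{(j)})^4=\frac3{d(d+2)}$ and $\E(u^{(j)}u^{(l)})^2=\frac1{d(d+2)}$ for $j\ne l$. Diagonalizing the traceless matrix $H$, we obtain
\[
\E\|Hu\|^2=\frac{\|H\|_\Fr^2}{d},\qquad\E\langle Hu,u\rangle^2=\frac{2\|H\|_\Fr^2}{d(d+2)}.
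\]
Hence $\E W_i=\frac d{d+2}I\succeq\frac12I$. Apply~\eqref{eqn:bernstein} with $t=1/6$. Here $k\le d^2$ and $nt^2/(4d)=d^2N/(72\varepsilon^4)\ge3N$.

\smallskip

\noindent\emph{(iii) $\|S_X-I_d\|_\op\le\varepsilon$.}
We first rederive the bounds on $m\coloneqq\E s_i$ found in~\cite{BKN}. Write $s_i=1-\varepsilon+2\varepsilon w$, so that $w$ has density proportional to $(w+c)^{d/2-1}$ on $[0,1]$, for some $c>0$. This density is nondecreasing, so $\E w\ge1/2$. It is also the product of $w^{d/2-1}$ with a nonincreasing weight. Such a weight cannot increase the mean, so $\E w\le\int_0^1w^{d/2}\,dw\big/\int_0^1w^{d/2-1}\,dw=\frac d{d+2}$. Thus
\[
0\le m-1\le\varepsilon-\frac{4\varepsilon}{d+2}\le\varepsilon-\frac\varepsilon d.
\]
Apply~\eqref{eqn:bernstein} to $W_i=d\,s_iu_iu_i^*$, which has mean $mI_d$, with $t=\varepsilon/d$. This is allowed because $s_i\le1+\varepsilon<4/3$. Here $k=d$ and $nt^2/(4d)=N/(2\varepsilon^2)\ge2N$.

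\smallskip

Conditioned on (iii), the probability that (i) or (ii) fails is at most $\frac{p/2}{1-p/4}\le p$. When both hold, Lemma~\ref{lem:correction} applies with $\eta\le\frac32\varepsilon^2<1/10$. Together with~\eqref{eqn:radial}, it gives
\[
\dist(X,\F)\le\varepsilon\sqrt d+3\varepsilon^2\le2\varepsilon\sqrt d,
\]
which is stronger than the required bound.
\end{proof}

\end{document}
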